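# Sharp Sample Threshold for the Good Subsets of Hierarchical Riemannian Pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for first-order sparse coding over the sphere commonly rest on $2N$ *good subsets*, in each of which one coordinate exceeds all others by a margin $\zeta$. For Hierarchical Riemannian Pursuit (HRP), Xue, Lau and Cai require about $N^5/\zeta^2$ samples so that every start in a good subset leads to the atom of that subset. Their experiments need about $N^2$. We determine how far this guarantee can be improved, including the leading constant. For Bernoulli–Gaussian codes of fixed density $\theta$ and $\zeta\to0$, it has a sharp threshold at

$$L_*=\pi\mathsf P^2\Big(\frac{\theta}{1-\theta}\Big)^2\frac{N^4}{\zeta^2},$$

where $\mathsf P$ is the ground-state energy of an explicit Ising spin glass and $16/\pi\le\pi\mathsf P^2\le8$. Above $L_*$, HRP returns the subset's own atom exactly from every start. Below $L_*$, and down to $N^2\log^5N$ samples, each good subset contains open sets of starts leading to every other atom. Spurious stationary points leave the good subsets at a second threshold, $L_*/2$. We also show that the $N^4/\zeta^2$ requirement in the $\ell_1$ landscape theorem of Bai, Jiang and Sun is optimal up to its logarithm.

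## 1 Introduction

Orthogonal sparse coding asks for a matrix $D^*\in\mathbb O(N)$, given $L$ samples $y_i=D^*x_i$ with sparse codes $x_i$. The columns of $D^*$ are called atoms. HRP [1] finds an atom in two stages. It maximizes an $\ell_3$ objective by the generalized power method (GPM), and then rounds the result by a linear program.

The analysis in [1] follows a framework from [2, 3]. To each signed atom it assigns a good subset of the sphere. It then argues that, on a single event of high probability, the iteration stays in whichever good subset contains the start and approaches that subset's atom. At constant accuracy, [1, Theorem 1] uses order $\theta^{-3}\zeta^{-2}N^5$ samples, up to a logarithm. The authors observe success near $N^2$ samples and leave tighter bounds for future work.

We show that the exponent in this guarantee can be lowered from five to four and no further. The obstruction lies near the $2^N$ points $\sigma/\sqrt N$, $\sigma\in\{\pm1\}^N$. There the population gradient favors the leading coordinate by only order $\zeta N^{-3/2}$. One coordinate of the sampling error has size $L^{-1/2}$ at a typical $\sigma$. As a function of $\sigma$, however, it behaves like a spin glass Hamiltonian, whose maximum is larger by a factor of order $\sqrt N$. The two effects balance at $L\asymp N^4/\zeta^2$.

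### 1.1 Contributions

- **Sharp Threshold for Recovery from the Good Subsets.** With $(1+\delta)L_*$ samples, all good subsets are invariant and HRP recovers their atoms exactly. With $(1-\delta)L_*$ samples, each good subset meets the basin of every other atom (Theorem 1). The result covers every fixed $\theta\in(0,1)$ and the margin $\zeta=1/(5\log N)$ used in [1, 3].
- **A Second Threshold for Stationary Points.** Spurious stationary points disappear from the good subsets at $L_*/2$ (Theorem 2). Between the two thresholds, a good subset has no such point but still loses trajectories to the other atoms.
- **Optimality of the Known $\ell_1$ Bound.** The directional subgradient inequality of [3] fails below a constant times $N^4/\zeta^2$ samples (Proposition 2).

The lower bounds concern guarantees that hold for all starts in a good subset. The starts we construct depend on the data. We do not claim that a random start fails to find some atom, so the results are compatible with the experiments in [1].

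### 1.2 Related Work

Sun, Qu and Wright [4] combined optimization over the sphere with linear programming rounding. Our Lemma 4 is a version of their rounding argument. The good subsets come from Gilboa, Buchanan and Wright [2]. The GPM is due to Journée et al. [5], and Shen et al. [6] analyzed its population version for $\ell_p$ maximization.

The closest result is that of Bai, Jiang and Sun [3, Theorem 3.6]. For the $\ell_1$ objective, they prove that negative subgradients point toward the atom throughout the good subsets once $L\ge C\theta^{-2}\zeta^{-2}N^4\log(N/\zeta)$. We use their method of comparing ratios of coordinates. We know of no earlier lower bound or exact constant for this framework.

Other sample thresholds have been obtained for independent component analysis. Auddy and Yuan [7] reach roughly quadratic sample size with a special initialization. Ricci, Bardone and Goldt [8] find a quartic requirement for recovery in one FastICA step from a random start. Our lower bound allows arbitrarily many steps and comes from the extremes of the sampling error over exponentially many starts.

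The existence of $\mathsf P$ rests on Panchenko's Parisi formula [9]; see [10] for the zero-temperature form. The other probabilistic tools are standard [11, 12].

### 1.3 Paper Organization and Notations

Section 2 describes the model, the scheme and the constant $\mathsf P$. Section 3 develops the thresholds, and Section 4 concludes. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\odot$ for the entrywise product, and $e_j$ for the standard basis vectors. The vector $d_{-j}$ is $d$ with its $j$th entry set to zero, and $d_I$ is the restriction of $d$ to $I$. Limits are taken as $N\to\infty$, and "with high probability" means with probability tending to one. Positive constants $c,C$ may change between lines. They depend only on $\theta$ and on parameters declared fixed.

## 2 Sparse Coding Problem and the HRP Scheme

### 2.1 Sparse Coding Problem

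Fix $\theta\in(0,1)$. The codes are independent copies of $x=b\odot g$, where all $b_j\sim\mathrm{Ber}(\theta)$ and $g_j\sim\mathcal N(0,1)$ are independent. Since the scheme is rotation equivariant, we take $D^*=I$. Throughout,

$$N^2\log^5N\le L\le\exp(N^{1/100}).\tag{1}$$

**Definition 1 (Good Subsets).** For $\zeta\in(0,1]$ and $k\in\{1,\dots,N\}$,

$$\mathcal S_\zeta^{(k\pm)}=\{d\in\mathbb S^{N-1}:\ \pm d_k\ge\sqrt{1+\zeta}\,\|d_{-k}\|_\infty\}.$$

### 2.2 The Two Stages

Let $\gamma=\mathbb E|g_1|^3=\sqrt{8/\pi}$. **Stage One** iterates $d^{(t+1)}=T(d^{(t)})$, where

$$F(d)=\frac1{3\gamma L}\sum_{i=1}^L|d^Tx_i|^3,\qquad T(d)=\frac{\nabla F(d)}{\|\nabla F(d)\|}.$$

Given the output $r$ of Stage One, **Stage Two** solves

$$\min_d\ \frac1L\sum_{i=1}^L|d^Tx_i|\quad\text{subject to}\quad r^Td=1\tag{2}$$

and normalizes the solution. We regard (2) as solved exactly. We say that *HRP returns $e$ from $d^{(0)}$* if, whenever $r$ is a sufficiently late iterate or a limit point, (2) has a unique solution and its normalization is $e$.

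### 2.3 The Threshold Constant

Put $\psi(z)=z|z|$. For standard normal variables $z,z'$ with correlation $q$, let $\xi(q)=\mathbb E\psi(z)\psi(z')$. Then $\xi(0)=0$ and

$$\xi'(q)=4\,\mathbb E|zz'|=\frac8\pi\Big(\sqrt{1-q^2}+q\arcsin q\Big),\tag{3}$$

so that

$$\xi(q)=\frac2\pi\Big(3q\sqrt{1-q^2}+(1+2q^2)\arcsin q\Big).$$

Let $G_N$ be the centered Gaussian process on $\{\pm1\}^N$ with covariance $\xi(\sigma^T\sigma'/N)$.

**Proposition 1 (Ground-State Energy).** The limit $\mathsf P=\lim N^{-1/2}\,\mathbb E\max_\sigma G_N(\sigma)$ exists, and $4/\pi\le\mathsf P\le\sqrt{8/\pi}$.

*Proof.* See Appendix A. ∎

We use the following quantities:

$$\ell=\log L,\qquad \varepsilon=\ell^4\sqrt{N/L},\qquad \nu=\frac{\theta^{3/2}\mathsf P}{\gamma}\sqrt{N/L},\qquad \alpha=\frac{\sqrt\theta\,(1-\theta)}2,$$

$$\zeta_*=\frac{\sqrt2\,\nu N^{3/2}}{\alpha},\qquad L_*=\pi\mathsf P^2\Big(\frac\theta{1-\theta}\Big)^2\frac{N^4}{\zeta^2}.\tag{4}$$

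Thus $L/L_*=(\zeta/\zeta_*)^2$ and $\varepsilon\asymp\ell^4\nu$. By (1), $\ell^4\le N^{1/25}$ and $\nu=o(N^{-1/2})$.

## 3 Sharp Thresholds for the Recovery of One Atom

### 3.1 Statistical Analysis

Given $b$, the variable $d^Tx$ is normal with variance $S=\sum_jb_jd_j^2$. Hence $\mathbb EF(d)=\frac13\mathbb ES^{3/2}$, and

$$\nabla F(d)=\mu(d)\odot d+n(d),\qquad \mu_j(d)=\mathbb E\big[b_j\sqrt S\big],\qquad n=\nabla F-\mathbb E\nabla F.$$

For unit $d$, write $\bar\mu=\sum_jd_j^2\mu_j$.

**Lemma 1 (Uniform Concentration).** With high probability, the following holds for all $d,v$ in the unit ball and all $j$. The deviation $|L^{-1}\sum_i\varphi(x_i)-\mathbb E\varphi(x)|$ is

- (a) at most $C\varepsilon$ when $\varphi$ is $|d^Tx|(v^Tx)^2$, $(1-b_j)|d^Tx|$ or $\operatorname{sign}(e_j^Tx)\,d^Tx$;
- (b) $o(1)$ when $\varphi$ is $(d^Tx)^4$ or $b_j\psi(d^Tx)\psi(v^Tx)$.

Consequently, on the unit ball,

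$$\|n(d)\|\le C\varepsilon,\qquad\|n(d)-n(d')\|\le C\varepsilon\|d-d'\|.\tag{5}$$

*Proof.* See Appendix B. ∎

The next lemma is the main estimate. It gives the extreme values of a few coordinates of $n$ without losing a constant.

**Lemma 2 (Extremes of the Sampling Error).** Fix $A\ge1$ and a unit vector $v^\circ\in\mathbb R^2$, padded with zeros to length $N$. With high probability:

- (a) $|n_j(d)|\le C(\nu+\varepsilon|d_j|)$ for all unit $d$ and all $j$, where $C$ depends only on $\theta$.
- (b) $\|n_I(d)\|\le(a^2+o(1))\nu$ for all $|I|\le3$, all $a\in[1,A]$, and all unit $d$ with $\|d\|_\infty\le a/\sqrt N$.
- (c) Let $v$ be any signed permutation of $v^\circ$. There is $u\in\{\pm N^{-1/2}\}^N$, with any prescribed signs on the support of $v$, such that $\|n(d)-\nu v\|_\infty=o(\nu)$ uniformly on
$$\mathcal B(u)=\{d\in\mathbb S^{N-1}:\|d-u\|\le N^{-1/10}\}.$$

*Proof.* See Appendix C. ∎

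### 3.2 Landscape Analysis of the Population Objective

**Lemma 3 (Advantage of the Leading Coordinate).** For unit $d$ we have $\theta^2\le\mu_j\le1$, and $\mu_k\ge\mu_j$ whenever $|d_k|\ge|d_j|$. If $|d_k|=\|d\|_\infty$, then

$$\mu_k-\mu_j=\big(\alpha+O(|d_k|)\big)(d_k^2-d_j^2),\qquad \mu_k-\mu_j\ge c(d_k^2-d_j^2).$$

*Proof.* See Appendix D. ∎

**Remark 1 (Why the Constant Comes from the Hypercube).** If the leading coordinate of a point in a good subset is $a/\sqrt N$, its advantage $d_k(\mu_k-\mu_j)$ grows at least like $a^3$. By Lemma 2(b), the error grows at most like $a^2$. The worst case is therefore $a=1$, where the only unit vectors are the points $\sigma/\sqrt N$.

### 3.3 Convergence Analysis of the Two Stages

From now on we work on the events of Lemmas 1 and 2. On the sphere, $d^T\nabla F(d)=\bar\mu+O(\varepsilon)\ge\theta^2/2$. So $T$ is continuous, and its fixed points are the stationary points of $F$ on the sphere. Convexity of $F$ gives

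$$F(T(d))-F(d)\ge\tfrac12\|\nabla F(d)\|\,\|T(d)-d\|^2.$$

Hence every limit point of Stage One is stationary.

**Lemma 4 (Exact Rounding at Stage Two).** There is $c_0>0$ such that (2) has the unique solution $e_1/r_1$ whenever $\|r-e_1\|\le c_0$.

**Lemma 5 (Capture Regions).** There is $K=K(\theta)$ with the following property. If $\frac12\le\rho<1$, $0<\beta\le\ell^{-4}$ and $(1-\rho)\beta^3\ge K\nu$, then

$$\mathcal R(\beta,\rho)=\{d\in\mathbb S^{N-1}:d_1\ge\beta,\ \|d_{-1}\|_\infty\le\rho d_1\}$$

is invariant under $T$. Its stationary points lie within $o(1)$ of $e_1$, and HRP returns $e_1$ from each of its points.

Both lemmas hold simultaneously for all $2N$ signed atoms.

*Proof.* See Appendix E. ∎

### 3.4 The Two Thresholds

**Theorem 1 (Sharp Threshold for Recovery from the Good Subsets).** Fix $\theta,\delta\in(0,1)$, assume (1), and let $\zeta\to0$. With high probability, the following holds simultaneously for all $2N$ good subsets.

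- (a) If $L\ge(1+\delta)L_*$, then $\mathcal S_\zeta^{(k\pm)}$ is invariant under $T$, and HRP returns $\pm e_k$ from every point of it.
- (b) If $L\le(1-\delta)L_*$, then for every $j\ne k$ and $s\in\{\pm1\}$, the set $\mathcal S_\zeta^{(k\pm)}$ contains a nonempty open set of starts from which HRP returns $se_j$.

For arbitrary $\zeta\in(0,1]$, conclusion (a) holds when $L\ge CN^4/\zeta^2$, and conclusion (b) holds when $L\le cN^4/\zeta^2$.

*Proof.* See Appendix F. ∎

**Remark 2 (Random Initialization).** A uniform start lies in a good subset with $\zeta=1/(5\log N)$ with probability at least $1/2$ [3, Lemma 3.9]. Part (a) therefore reduces the sample size in [1, Theorem 3] from order $N^5\log N$ to order $N^4\log^2N$ for fixed $\theta$. It also removes the restriction $\theta<\frac1{12}\sqrt{\pi/2}$.

**Theorem 2 (Sharp Threshold for Spurious Stationary Points).** Fix $\theta,\delta\in(0,1)$, assume (1), and let $\zeta\to0$. With high probability:

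- (a) If $L\ge(1+\delta)L_*/2$, every stationary point in a good subset lies within $o(1)$ of that subset's atom.
- (b) If $L\le(1-\delta)L_*/2$ and $L/N^4\to\infty$, every good subset contains a stationary point with $\|d\|_\infty=(1+o(1))/\sqrt N$.

*Proof.* See Appendix G. ∎

**Remark 3 (The Factor Two).** A trajectory changes basin when one competitor overtakes the leading coordinate. The error can act on both coordinates, with total effect $\sqrt2\,\nu$. A stationary point in a good subset needs the leader to keep its margin over all competitors. Only the error on the leader then matters, and its effect is $\nu$.

### 3.5 A Lower Bound for the $\ell_1$ Objective

Let $s(d)=L^{-1}\sum_i\operatorname{sign}(d^Tx_i)x_i$, a subgradient of the $\ell_1$ objective. With order $\zeta^{-2}N^4\log(N/\zeta)$ samples, [3, Theorem 3.6(a)] gives

$$\langle s(d),\,e_2/d_2-e_1/d_1\rangle>0\quad\text{for all }d\in\mathcal S_\zeta^{(1+)}\text{ with }d_1^2\le3d_2^2.\tag{6}$$

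**Proposition 2 (Quartic Sample Size Is Necessary).** Assume (1), $\zeta\in(0,1]$ and $L\le cN^4/\zeta^2$. Then (6) fails with high probability.

*Proof.* See Appendix H. ∎

## 4 Conclusion

The good subsets of HRP lie in the basins of their atoms above $L_*\asymp N^4/\zeta^2$ samples and fail to do so below it. The leading constant is determined by a spin glass ground-state energy. A guarantee closer to the observed quadratic sample size must therefore give up uniformity over the starts, or give up predicting which atom is returned. The corresponding threshold over the orthogonal group, and the case $\theta\to0$, are not treated here.

## Appendix A. Technical Lemmas and Proof of Proposition 1

We use three facts about centered Gaussian processes; see [11, 12].

**(G1)** Suppose the index set has $m$ points and $\mathbb E(X_s-X_t)^2\le\mathbb E(Y_s-Y_t)^2+\eta$ for all $s,t$. Then

$$\mathbb E\max X\le\mathbb E\max Y+\sqrt{\eta\log m}.$$

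For $\eta=0$ this is the Sudakov–Fernique inequality. The general case follows by adding independent $\mathcal N(0,\eta/2)$ variables to $Y$.

**(G2)** Suppose $X$ is indexed by a subset of the unit ball of $\mathbb R^N$ and $\mathbb E(X_s-X_t)^2\le C\|s-t\|^2$. Dudley's bound gives $\mathbb E\sup X\le C\sqrt N$ and, for $\eta\le1$,

$$\mathbb E\sup_{\|s-t\|\le\eta}|X_s-X_t|\le C\eta\sqrt{N\log(3/\eta)}.$$

**(G3)** If all variances are at most $C$, then $\Pr(|\sup X-\mathbb E\sup X|>\eta\sqrt N)\le2e^{-c\eta^2N}$.

*Proof of Proposition 1.* The Hermite expansion of $\psi$ gives $\xi(q)=\sum_{p\ge1}c_pq^p$ with $c_p\ge0$ and $\sum_pc_p=3$. Dropping the terms with $p>m$ changes $N^{-1/2}\mathbb E\max G_N$ by at most $(2\log2\sum_{p>m}c_p)^{1/2}$, uniformly in $N$. It thus suffices to prove convergence for finite mixtures.

For any finite mixture, odd degrees included, the free energy $(\lambda N)^{-1}\mathbb E\log\sum_\sigma\exp(\lambda\sqrt N\,G_N(\sigma))$ converges for every $\lambda>0$ [9]. It differs from $N^{-1/2}\mathbb E\max G_N$ by at most $(\log2)/\lambda$. So the limit exists.

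By (3), $8/\pi\le\xi'\le4$. The squared increments of $G_N$ therefore lie between $8/\pi$ and $4$ times those of $g^T\sigma/\sqrt N$. The latter process has expected maximum $\sqrt{2N/\pi}$, so (G1) gives both bounds. ∎

## Appendix B. Proof of Lemma 1

With high probability all sample entries have magnitude at most $\ell$, so $\|x_i\|\le\ell\sqrt N$. Take an $L^{-3}$-net of the unit ball with at most $e^{4N\ell}$ points. The averages in the lemma and their means are $CL$-Lipschitz in $(d,v)$. It is enough to treat net points.

Let $\chi(z)=(|z|-\ell/2)_+^2$. Since $d^Tx$ is conditionally normal with variance at most one, $\mathbb Ee^{\chi(d^Tx)/4}\le1+1/L$. Therefore

$$\Pr\Big(\sum_i\chi(d^Tx_i)>N\ell^2\Big)\le e^{1-N\ell^2/4}.$$

A union bound gives $\sum_i(d^Tx_i)^2\mathbf 1\{|d^Tx_i|>\ell\}\le4N\ell^2$ on the net.

Now clip $d^Tx$ and $v^Tx$ to $[-\ell,\ell]$ inside $\varphi$. The empirical average changes by at most $C\ell^3N^{3/2}/L=o(\varepsilon)$ in case (a), and by at most $C\ell^4N^2/L=o(1)$ in case (b). The mean changes by at most $Ce^{-c\ell^2}$.

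The clipped functions are bounded by $\ell^3$ in (a) and $\ell^4$ in (b). Hoeffding's inequality bounds their deviations by $\varepsilon$ and $\ell\varepsilon=o(1)$, respectively, with failure probability $2e^{-N\ell^2/2}$ each. A union bound proves (a) and (b).

The first function in (a) shows that the Hessian of $F-\mathbb EF$ has norm at most $C\varepsilon$ on the unit ball. Since $n(0)=0$, (5) follows. ∎

## Appendix C. Proof of Lemma 2

### C.1 Reduction to a Gaussian Process

Fix $I$ with $|I|\le3$ and a unit vector $v$ supported on $I$. For unit $d$, let $w$ be $d$ with the entries in $I$ set to zero. Define

$$Z(d)=\frac1{\sqrt{\theta^3L}}\sum_i\psi(w^Tx_i)\,v^Tx_i.$$

The summands have mean zero, so (5) gives

$$v^Tn(d)=\nu\,\frac{Z(d)}{\mathsf P\sqrt N}+O(\varepsilon\|d_I\|).\tag{7}$$

Condition on all Bernoulli variables and on the Gaussian variables in coordinates outside $I$. Then $Z$ is a centered Gaussian process with covariance

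$$\frac1{\theta^3}\sum_{j\in I}v_j^2\,\frac1L\sum_ib_{ij}\,\psi(w^Tx_i)\psi(w'^Tx_i).\tag{8}$$

Lemma 1(b), restricted to vectors supported outside $I$, involves only the conditioned variables. We work where it holds.

We have $|\psi(z)-\psi(z')|\le(|z|+|z'|)|z-z'|$. Cauchy–Schwarz and the fourth-moment bound then show that $Z$ has bounded variance and squared increments at most $C\|d-d'\|^2$. Facts (G2) and (G3), applied with $I=\{j\}$ and $v=\pm e_j$, prove (a) through (7).

Suppose now that $\|d\|_\infty,\|d'\|_\infty\le A/\sqrt N$. Along any sequence with $d^Td'\to q$, Lindeberg's theorem shows that $(w^Tx,w'^Tx)/\sqrt\theta$ tends to a standard normal pair with correlation $q$. Its eighth moments are bounded. Hence

$$\mathbb E\psi(w^Tx)\psi(w'^Tx)=\theta^2\xi(d^Td')+o(1)$$

uniformly in such $d,d'$. For $j\in I$, $b_j$ is independent of this pair. By Lemma 1(b), the covariance (8) is therefore $\xi(d^Td')+o(1)$ uniformly. On this set, the remainder in (7) is $o(\nu)$.

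### C.2 Comparison with the Hypercube

Fix $a\in[1,A]$, and let $\mathcal K_a=\{d\in\mathbb S^{N-1}:\|d\|_\infty\le a/\sqrt N\}$. For $d\in\mathcal K_a$, let $\sigma^d$ have independent $\pm1$ entries with mean $\sqrt N\,d/a$. Averaging over these signs only, define

$$Y(d)=a^2\,\mathbb E_{\sigma^d}G_N(\sigma^d).$$

This is a Gaussian process with $\sup Y\le a^2\max G_N$.

For independently drawn $\sigma^d,\sigma^{d'}$, the overlap $(\sigma^d)^T\sigma^{d'}/N$ has mean $q/a^2$, where $q=d^Td'$, and variance at most $1/N$. This also applies to two independent draws when $d=d'$. Since $\xi$ is Lipschitz, $Y$ has covariance $a^4\xi(q/a^2)+o(1)$.

By (3), $\xi'$ is even and

$$\frac{\mathrm d}{\mathrm ds}\,\frac{\xi'(s)}s=-\frac8\pi\,\frac{\sqrt{1-s^2}}{s^2}\le0\qquad(0<s<1).$$

Thus $a^2\xi'(s/a^2)\ge\xi'(s)$ on $[-1,1]$. Integration from $q$ to $1$ gives

$$a^4\big[\xi(1/a^2)-\xi(q/a^2)\big]\ge\xi(1)-\xi(q).$$

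So the squared increments of $Y$ dominate those of $Z$, up to $o(1)$.

Apply (G1) on an $\eta$-net of $\mathcal K_a$ with at most $(3/\eta)^N$ points, and use (G2) between net points. Letting $N\to\infty$ and then $\eta\to0$ yields

$$\mathbb E\sup_{\mathcal K_a}Z\le(a^2\mathsf P+o(1))\sqrt N.$$

By (G3), we may take a union bound over all $I$ and over fixed finite grids of $a$ and $v$. The sets $\mathcal K_a$ increase with $a$, and $v^Tn$ is linear in $v$. Refining the grids and using (7) proves (b).

### C.3 Attaining the Bound

Let $I$ be the support of $v$. On $\mathcal K_1=\{\pm N^{-1/2}\}^N$, the covariances of $Z$ and $G_N$ agree up to $o(1)$. By (G1) and (G3), some $u\in\mathcal K_1$ satisfies $v^Tn(u)\ge(1-o(1))\nu$. This holds for all $O(N^2)$ choices of $v$ simultaneously. Since $Z(u)$ does not involve $u_I$, those signs can be prescribed.

For every $j$, part (b) gives $\|n_{I\cup\{j\}}(u)\|\le(1+o(1))\nu$. Expanding the square shows that $\|(n(u)-\nu v)_{I\cup\{j\}}\|=o(\nu)$, uniformly in $j$. By (5), $n$ varies by at most $C\varepsilon N^{-1/10}=o(\nu)$ on $\mathcal B(u)$. This proves (c). ∎

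## Appendix D. Proof of Lemma 3

Since $S\le1$, we have $1\ge\mu_j\ge\mathbb E[b_jS]\ge\theta^2$. For $k\ne j$ and $d_k\ne0$, put $S'=\sum_{l\ne k,j}b_ld_l^2$. Conditioning on $(b_k,b_j)$ gives

$$\mu_k-\mu_j=\theta(1-\theta)(d_k^2-d_j^2)\,\mathbb E\frac1{\sqrt{d_k^2+S'}+\sqrt{d_j^2+S'}}.$$

The denominator is at most $2$, which gives the ordering and the lower bound. If $d_k=d_j=0$, the two multipliers are equal.

Suppose $|d_k|=\|d\|_\infty$. Then $\mathbb E(S'-\theta)^2\le5d_k^2$, so $\Pr(S'<\theta/2)\le Cd_k^2$. The integrand is at most $1/|d_k|$, so this event contributes $O(|d_k|)$. On its complement, the integrand equals $1/(2\sqrt\theta)+O(|S'-\theta|+d_k^2)$. The expectation is therefore $1/(2\sqrt\theta)+O(|d_k|)$. ∎

## Appendix E. Proofs of Lemmas 4 and 5

### E.1 Exact Rounding

Any other feasible point is $e_1/r_1+h$ with $r^Th=0$ and $h\ne0$. For $c_0\le1/2$, this forces $h_{-1}\ne0$ and $|h_1|\le2c_0\|h_{-1}\|$. By convexity of $|\cdot|$, the objective increases by at least

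$$\frac1L\sum_i\Big[(1-b_{i1})|h_{-1}^Tx_i|+\operatorname{sign}(x_{i1})\,h^Tx_i\Big].$$

Jensen's inequality gives $\mathbb E\|b\odot h_{-1}\|\ge\theta\|h_{-1}\|$. By Lemma 1(a), the increase is thus at least

$$\sqrt{2/\pi}\;\theta\big[(1-\theta)\|h_{-1}\|-|h_1|\big]-C\varepsilon\|h\|.$$

This is positive for $c_0=(1-\theta)/4$ and large $N$. ∎

### E.2 Capture

For $d\in\mathcal R(\beta,\rho)$, put $\Gamma=(1-\rho)d_1^3$. The hypotheses give $\Gamma\ge K\nu$ and $\Gamma\ge K\nu d_1/\beta\ge K\nu\ell^4d_1$. Hence $\nu+\varepsilon d_1\le C\Gamma/K$. Lemmas 2(a) and 3 imply

$$\|n\|_\infty\le C\Gamma/K,\qquad d_1(\mu_1-\mu_j)\ge c\Gamma\quad(j\ne1).$$

For large $K$ it follows that

$$\rho\,\partial_1F-|\partial_jF|\ge\rho d_1(\mu_1-\mu_j)-|n_1|-|n_j|>0.\tag{9}$$

So $T$ preserves the ratio constraint.

Next, $\|\nabla F\|\le\sqrt{\mu_1\bar\mu}+C\varepsilon\le(\mu_1+\bar\mu)/2+C\varepsilon$. Therefore

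$$\partial_1F-d_1\|\nabla F\|\ge c\Gamma(1-d_1^2)-C(\nu+\varepsilon d_1).\tag{10}$$

If $d_1\le1/2$, the right side is positive and $T(d)_1>d_1$. If $d_1>1/2$, then $T(d)_1\ge d_1-C\varepsilon\ge\beta$. This proves invariance.

At a fixed point the left side of (10) vanishes. Thus $d_1>1/2$ and

$$1-d_1^2\le\frac{C\varepsilon}{1-\rho}\le\frac{C\varepsilon\beta^3}{\nu}\le C\ell^{-8}.$$

All limit points are fixed, so all late iterates lie within $c_0$ of $e_1$. Lemma 4 completes the proof. ∎

## Appendix F. Proof of Theorem 1

The estimates above hold simultaneously for all coordinates and signs. It suffices to treat $\mathcal S_\zeta^{(1+)}$ and, in (b), the target $e_2$. After decreasing $\delta$, we may assume $\delta\le1/2$ and write the two hypotheses as $\zeta\ge(1+\delta)\zeta_*$ and $\zeta\le(1-\delta)\zeta_*$.

### F.1 Above the Threshold

Let $\rho=(1+\zeta)^{-1/2}$, so that $1-\rho\ge\zeta/4$, and let $A^3=\max(1,4\alpha K)$. Whenever $\zeta\ge\zeta_*/\sqrt2$, Lemma 5 applies to $\mathcal R(A/\sqrt N,\rho)$. This is the part of the good subset where $d_1\ge A/\sqrt N$.

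On the remaining part, $d_1=a/\sqrt N$ with $a\in[1,A]$. Lemma 3 and (4) give

$$d_1(\mu_1-\mu_j)\ge(1-o(1))\,\alpha\zeta a^3N^{-3/2}=(1-o(1))\frac{\zeta}{\zeta_*}\sqrt2\,a^3\nu.$$

Lemma 2(b) gives $|n_1|+|n_j|\le(1+o(1))\sqrt2\,a^2\nu$. Hence (9) holds when $\zeta\ge(1+\delta)\zeta_*$, and the whole good subset is invariant.

On this same part, the first entry of the Riemannian gradient is

$$d_1(\mu_1-\bar\mu)+n_1-d_1\,d^Tn\ \ge\ \Big[(1-o(1))\frac{\sqrt2\,\zeta}{\zeta_*}\,a-1-o(1)\Big]a^2\nu.\tag{11}$$

This is positive, so all stationary points of the good subset lie in the capture region. They are within $o(1)$ of $e_1$, and Lemma 4 proves (a).

For arbitrary $\zeta\le1$ with $\zeta\ge C\zeta_*$, Lemma 5 applies directly to $\mathcal S_\zeta^{(1+)}=\mathcal R(N^{-1/2},\rho)$.

### F.2 Below the Threshold: Choice of the Start

Choose $0<v_1<v_2$ with $v_1^2+v_2^2=1$ and $v_1+v_2=\sqrt2(1-\delta/2)$. Lemma 2(c) supplies $u=\sigma/\sqrt N$ with $\sigma_1=\sigma_2=1$ such that, on $\mathcal B=\mathcal B(u)$,

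$$n_1=-(v_1+o(1))\nu,\qquad n_2=(v_2+o(1))\nu,\qquad \max_{j\ge3}|n_j|=o(\nu).\tag{12}$$

Start from the unit vector

$$d^{(0)}\propto(\sqrt{1+\zeta},\,1,\,\sigma_3,\dots,\sigma_N),$$

which lies in $\mathcal S_\zeta^{(1+)}$.

We first bound the motion of the iterates. Put $M=\|d\|_\infty$ and $D=\|d-u\|+N^{-1/2}$, so that $M\le D$. Lemma 3 gives $\mu_j=\lambda+\alpha(d_j^2-1/N)+O(M^3)$ for a number $\lambda$ independent of $j$. Also $|(d_j^2-1/N)d_j|\le2M^2|d_j-u_j|$. Hence

$$\|T(d)-d\|\le C\|\nabla F-\lambda d\|\le C(M^2D+\varepsilon).$$

Along any trajectory, it follows that

$$D_t\le(D_0+C\varepsilon t)\exp\Big(C\sum_{s<t}M_s^2\Big).\tag{13}$$

For our start, $D_0\le C/\sqrt N$.

### F.3 The Second Coordinate Takes the Lead

Put $\kappa=Nd_1^2-1$, so that $\kappa_0\le\zeta$. Consider an iterate satisfying

$$d\in\mathcal B,\qquad \max_{j\ge3}|d_j|\le d_2<d_1\le\sqrt{1+\zeta}\,d_2,\qquad \kappa\le\delta/10.\tag{14}$$

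By Lemma 3 and (12), $\partial_2F>|\partial_jF|$ for $j\ge3$. Since $\nu=o(N^{-1/2})$, both $\partial_1F$ and $\partial_2F$ are positive and at most $C/\sqrt N$. Moreover,

$$\begin{aligned}d_1\partial_2F-d_2\partial_1F&\ge d_2\big[n_2-n_1-d_1(\mu_1-\mu_2)\big]\\&\ge\sqrt2\,\nu d_2\Big[1-\frac\delta2-\frac\zeta{\zeta_*}(1+\kappa)^{3/2}-o(1)\Big]\ge c\nu d_2.\end{aligned}\tag{15}$$

Thus one step decreases $d_1/d_2$ by at least $c\nu\sqrt N$. The number $t$ of consecutive steps satisfying (14) is at most $1+C\zeta/(\nu\sqrt N)$. Since $\zeta\le\min(1,\zeta_*)$,

$$t\le CN,\qquad \varepsilon t\le C\ell^4/\sqrt N.$$

We check that the first and last conditions in (14) persist. By Lemma 3,

$$\mu_1-\bar\mu\le C\Big(d_1^2-\sum_jd_j^4\Big)\le C\kappa/N.$$

As $n_1<0$, we have $T(d)_1\le\mu_1d_1/(\bar\mu-C\varepsilon)$. Therefore $\kappa_{t+1}\le(1+C/N)\kappa_t+C\varepsilon$, and so $\kappa_t\le C(\zeta+\ell^4/\sqrt N)=o(1)$. Inequality (13) gives $D_t\le C\ell^4/\sqrt N$, so the iterates remain in $\mathcal B$.

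Consequently (14) can fail only through $d_1\le d_2$. At that time $d_1>0$, $d_2=\|d\|_\infty$ and $D\le C\ell^4/\sqrt N$.

For arbitrary $\zeta\le1$ with $\zeta\le c\zeta_*$, take $\delta=1/2$ and replace the last condition in (14) by $\kappa\le\zeta$. For small $c$, inequality (15) still holds, and $d_1(\mu_1-\bar\mu)+n_1+C\varepsilon d_1<0$. So $d_1$ decreases, the new condition persists, and the same conclusion follows.

### F.4 The Trajectory Is Captured

Restart the clock, and put $\Delta=d_2-\|d_{-2}\|_\infty\ge0$. While $d\in\mathcal B$ and $\Delta\ge0$, Lemma 3 and (12) give, for $j\ne2$,

$$\partial_2F-|\partial_jF|\ge\mu_2\Delta+c\nu,\qquad\partial_2F\ge\mu_2d_2+c\nu,\qquad\|\nabla F\|\le\mu_2+C\varepsilon.$$

Here $\varepsilon\Delta\le\varepsilon d_2=o(\nu)$. So both $\Delta$ and $d_2$ increase by at least $c\nu$ per step.

Suppose the iterates lie in $\mathcal B$ through time $t$, and $d_2^2\Delta\le2K\nu$ at time $t$. Since $d_2\ge\Delta\ge c\nu t$, we obtain $td_2^2\le C$ and $\nu t\le C\nu^{1/3}$. Monotonicity of $d_2$ then gives $\sum_{s\le t}M_s^2\le C$. By (13),

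$$D_{t+1}\le C\ell^4\big(N^{-1/2}+\nu^{1/3}\big)\le CN^{1/25-1/6}<N^{-1/10}.$$

Thus the next iterate also lies in $\mathcal B$.

As $t$ is bounded under this supposition, some iterate in $\mathcal B$ has $d_2^2\Delta>2K\nu$. At that iterate, take $\beta=d_2<\ell^{-4}$ and $\rho=\max(\frac12,1-\Delta/d_2)$. Then $(1-\rho)\beta^3\ge d_2^2\Delta/2>K\nu$. By Lemma 5 for the second coordinate, HRP returns $e_2$.

These strict inequalities persist under small changes of $d^{(0)}$, because $T$ is continuous. Every neighborhood of $d^{(0)}$ meets the interior of $\mathcal S_\zeta^{(1+)}$. This proves (b). ∎

## Appendix G. Proof of Theorem 2

For (a), the ratio $\sqrt2\,\zeta/\zeta_*$ is at least $\sqrt{1+\delta}$. Lemma 5 and (11) apply as in Appendix F.1.

For (b), we have $\zeta_*\to0$. Apply Lemma 2(c) with $v=-e_1$ and $u_1>0$. Let $d$ minimize $F$ over the unit vectors that have the signs of $u$ and satisfy $|Nd_j^2-1|\le\sqrt{\zeta_*}$ for all $j$. In the variables $p_j=d_j^2$,

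$$2\,\partial F/\partial p_j=\mu_j+n_j/d_j,\qquad |n_j/d_j|\le C\nu\sqrt N.$$

If the $p_j$ are not all equal, moving a little mass from a largest to a smallest one is feasible. Minimality and Lemma 3 therefore give

$$\max_jp_j-\min_jp_j\le C\nu\sqrt N\le C\zeta_*/N.$$

So none of the inequality constraints is active, and $d$ is stationary on the sphere. Equivalently, $\mu_j+n_j/d_j$ does not depend on $j$. Lemma 3 and the last display turn this into

$$\alpha p_j+n_j/d_j=\lambda+O(\nu)\tag{16}$$

for some $\lambda$. Subtracting the average over $j$ and using (5), we find

$$\|d-u\|\le\sqrt N\Big(\sum_j(p_j-1/N)^2\Big)^{1/2}\le CN\varepsilon\le C\ell^4/\sqrt N.$$

Thus $d\in\mathcal B(u)$, so $\|n(d)+\nu e_1\|_\infty=o(\nu)$. Now (16) gives, uniformly in $j\ne1$,

$$\frac{d_1^2}{d_j^2}-1=(1+o(1))\frac{\nu N^{3/2}}\alpha=(1+o(1))\frac{\zeta_*}{\sqrt2}>\zeta.$$

Hence $d\in\mathcal S_\zeta^{(1+)}$. The same argument applies to the other good subsets. ∎

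## Appendix H. Proof of Proposition 2

For $\sigma\in\{\pm1\}^{N-2}$, let $d\propto(\sqrt{1+\zeta},1,\sigma)$ be a unit vector, and let $w$ be $d$ with its first two entries set to zero. Let $v$ be the unit vector along $e_2/d_2-e_1/d_1$, which does not depend on $\sigma$. Write

$$v^Ts(d)=v^T\mathbb Es(d)+v^Ts(w)+R_\sigma,$$

where $R_\sigma$ is the centered sample average of $U=[\operatorname{sign}(d^Tx)-\operatorname{sign}(w^Tx)]\,v^Tx$.

*The mean.* We have $\mathbb Es_j(d)=\sqrt{2/\pi}\,d_j\mathbb E[b_jS^{-1/2}]$, with the integrand read as zero when $b_j=0$. Conditioning as in Appendix D gives

$$|v^T\mathbb Es(d)|\le C\zeta N^{-3/2}\,\mathbb E(d_2^2+S')^{-3/2}\le C\zeta N^{-3/2},$$

because $S'=\sum_{j\ge3}b_jd_j^2$ is at least $\theta/2$ with probability $1-e^{-cN}$.

*The remainder.* The law of $U$ does not depend on $\sigma$. We have $|U|\le2|v^Tx|$, and $\Pr(U\ne0)\to0$ by the central limit theorem. Hence $\mathbb Ee^{\lambda(U-\mathbb EU)}\le1+o(1)\lambda^2$ for $|\lambda|\le1$. A Chernoff bound and a union bound give $\max_\sigma|R_\sigma|=o(\sqrt{N/L})$ with high probability.

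*The Gaussian term.* Condition as in Appendix C.1, with $I=\{1,2\}$. Then $\sqrt{L/\theta}\,v^Ts(w)$ is a centered Gaussian process in $\sigma$. By Hoeffding's inequality over all pairs and the central limit theorem, its covariance is uniformly $\frac2\pi\arcsin q+o(1)$ with high probability, where $q=\sigma^T\sigma'/(N-2)$. Since $1-\frac2\pi\arcsin q\ge\frac2\pi(1-q)$, (G1) compares it from below with a linear process. Together with (G3), this gives $\min_\sigma v^Ts(w)\le-c\sqrt{N/L}$.

Combining the three terms,

$$\min_\sigma v^Ts(d)\le C\zeta N^{-3/2}-(c-o(1))\sqrt{N/L}.$$

This is negative when $L\zeta^2/N^4$ is below a small constant, so (6) fails. ∎
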